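# Sharp Error Rates for Laplace Expansions in MCMC for Finite-State Latent Variable Models

Claude

*Autonomous unpublished manuscript*

Summary

A Gibbs sampler for a latent variable model can be simplified by integrating out the nuisance parameters with Laplace's method. For $n$ individuals and finitely many latent states, Guihenneuc-Jouyaux and Rousseau (2005) bounded the resulting total variation error by $O(n^{-a})$, $a<1$. We find the true order of this error for data drawn from the Bayesian model, assuming smooth emission densities, independent priors, well occupied states, and moment and consistency conditions. The error is $O(n^{-1})$, and its leading term is the posterior dispersion of one explicit function of the parameters. This term need not vanish, even for a mixture of two normals. For identically distributed individuals in a regular identified model, $n^{3/2}$ times the error has an explicit limit. With a growing number $k$ of equally occupied states, the error is at most of order $\tau^{1/2}k^2/n^{3/2}$, where $\tau$ is the relaxation time in sweeps of the sampler that updates one individual at a time. An example with bounded $\tau$ attains this rate. There the algorithm is valid for $k=o(n^{3/4})$, although the approximation of the integral fails beyond $k=n^{1/2}$. The expansions and upper bounds extend to Laplace approximations of every order.

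*Some key words: Collapsed Gibbs sampler; Identifiability; Laplace approximation; Latent variable models; Total variation*

# 1 INTRODUCTION

Consider observations $X$ whose law depends on latent states $S$ and on a nuisance parameter $\theta$, the law of $S$ being governed by a parameter $\lambda$. Gibbs sampling generally benefits from removing $\theta$ (Liu, Wong and Kong (1994)). This requires the integral

$$g(X|S)=\int f(X|\theta,S)\pi(\theta)\,d\theta ,$$

which is seldom explicit. DiMatteo, Genovese and Kass (2001) and Guihenneuc-Jouyaux and Rousseau (2005) replace it by an asymptotic approximation $\tilde g(X|S)$. The chain then targets a distribution at some total variation distance $\Delta$ from the posterior of $(\lambda,S)$.

The main theorem of Guihenneuc-Jouyaux and Rousseau (2005), their Theorem 2, concerns $n$ individuals moving among a fixed number $k$ of states. It gives $\Delta\le Cn^{-a}$ for some $a<1$, outside a set of marginal probability $1/n$. Their conclusion raises two further possibilities: that an error of order $n^{-3/2}$ explains their simulations, and that a second term in the Laplace expansion would reduce $\Delta$. To our knowledge neither has been settled.

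The exponent $3/2$ goes back to Tierney and Kadane (1986). They observed that renormalisation removes the leading Laplace error from the marginal density of a parameter of fixed dimension near its mode. Ogden (2017) likewise showed that the variation of the error in an approximate likelihood matters more than its size. We use this idea too, but here $S$ is discrete, has dimension of order $n$, and has a posterior which need not concentrate.

For the integral itself, the rate $n^{-1}$ cannot be improved (Bilodeau, Tang and Stringer (2022)). With $p$ integrated parameters, the usual expansion holds when $p^2/n\to0$ (Katsevich (2024)), and Katsevich and Katsevich (2026) reach larger $p$ by adding correction terms. Tang and Reid (2021) treat the marginal posterior of a parameter of fixed dimension, with $p$ below $n^{1/2}$.

Under the assumptions of Section 2.2.2 we obtain the following for the ordinary Laplace approximation.

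1. For fixed $k$, $\Delta$ is $O(n^{-1})$ in every $L^p$. With two more derivatives we identify the term of order $n^{-1}$. For identically distributed individuals it vanishes in the limit exactly when a certain function $\beta(\lambda,\theta)$ is identified.
2. If the observed model is moreover regular and identified, $n^{3/2}\Delta$ converges in probability to an explicit limit.
3. For $k\le n^{1-\alpha}$ equally occupied states, $\Delta$ is at most of order $\tau^{1/2}k^2/n^{3/2}$. Without any assumption on mixing or identifiability, $t$ sweeps of the exact and approximate samplers from a common warm start differ by at most order $t^{1/2}k^2/n^{3/2}$. Also without such assumptions, a rescaled approximation has mean error $O(k^{3/2}/n)$.

Section 2 proves these results for expansions of any order. Section 3 shows by examples that the rates for the target distribution are attained.

# 2 THE ERROR OF THE LAPLACE ALGORITHM

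## 2.1 Model And Algorithm

Individual $i\le n$ has observations $X_{ij}$ in a Euclidean space and latent states $S_{ij}$ in a finite set, for $j\le n_i\le T$, with $T$ fixed. Given $\lambda$, the paths $S_i$ are independent with arbitrary laws. Given $S$ and $\theta$, the observations are independent. In state $s\in\{1,\dots,k\}$ they have density $f_s(\cdot|\theta_s)$, whose support does not depend on $\theta_s$. Here $\theta_s$ lies in an open set $\Theta_s\subset\mathbb R^{d_s}$, with $d_s$ bounded. Further states with known densities are allowed, and their likelihood factors are kept exactly. The parameters $\lambda,\theta_1,\dots,\theta_k$ have independent proper priors, and $\theta_s$ has density $\pi_s$.

Write $\eta=(\lambda,\theta)$, $P$ for the joint law of $(\eta,S,X)$, and $E_X$ for posterior expectation. The notation $Y=\mathcal O(a)$ means that $\|Y\|_{L^p(P)}\le C_pa$ for every finite $p$. By Hölder's inequality such bounds can be multiplied. An exponent $-\infty$ stands for every negative power. Constants never depend on $n$, and in Section 2.2.3 they do not depend on $k$.

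Suppose that state $s$ contains $N$ observations. Let $l$ be their log-likelihood and $\hat\theta$ their maximum likelihood estimate. Put $\bar l=l/N$, $J=-D^2l(\hat\theta)$, $\hat I=J/N$ and

$$g_s=\int e^{l}\pi_s,\qquad \hat g_s=(2\pi)^{d_s/2}(\det J)^{-1/2}e^{l(\hat\theta)}\pi_s(\hat\theta).$$

With $t=\hat\theta+\epsilon\hat I^{-1/2}\xi$, define

$$H(\epsilon,\xi)=\epsilon^{-2}\{\bar l(t)-\bar l(\hat\theta)\}+|\xi|^2/2+\log\{\pi_s(t)/\pi_s(\hat\theta)\}.$$

Let $\hat b_a$ be the mean, over standard normal $\xi$, of the Taylor coefficient of $\epsilon^{2a}$ in $e^H$. The approximation of order $r\ge1$ is

$$\tilde g_s=\mathbb I_{B_s}\,\hat g_s\,\Gamma_r,\qquad \Gamma_r=1+\sum_{a=1}^{r-1}\hat b_aN^{-a}.$$

The ordinary Laplace approximation is the case $r=1$. The set $B_s$ discards degenerate allocations. It requires that:

- $N\ge1$, $\hat\theta$ exists, $J$ is positive definite and $1/2\le\Gamma_r\le2$;
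- the ellipsoid $(t-\hat\theta)^TJ(t-\hat\theta)\le1$ lies in $\Theta_s$, and on it $l+\log\pi_s$ is at least its value at $\hat\theta$ minus one.

Restricting the integral $g_s$ to this ellipsoid shows that

$$0\le R_s:=\tilde g_s/g_s\le C. \tag{1}$$

Let $R=\prod_sR_s$. The approximate target $\tilde\pi(\lambda,S|X)$ is proportional to $R\,\pi(\lambda,S|X)$, and

$$\Delta=\sup_G|\tilde\pi(G|X)-\pi(G|X)|.$$

We set $\Delta=1$ if $E_XR=0$.

The distance $\Delta$ does not depend on how $\tilde\pi$ is sampled. When a chain is needed we take the following one.

1. Choose $i$ uniformly in $\{0,\dots,n\}$.
2. Redraw $\lambda$ if $i=0$, and $S_i$ otherwise, from its full conditional under $\tilde\pi$.

Any rule may be used where that conditional is undefined, except that $\lambda$ is always drawn from $\pi(\lambda|S)$. A sweep consists of $n+1$ steps. The exact sampler is the same chain with $\pi$ in place of $\tilde\pi$.

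## 2.2 Accuracy Of The Approximation

We first record inequalities which hold for any ratio $R$. We then treat a fixed and a growing number of states.

### 2.2.1 General Case

Put $\operatorname{dev}_X(Y)=\frac12E_X|Y-E_XY|$. It satisfies $|\operatorname{dev}_X(Y)-\operatorname{dev}_X(Y')|\le E_X|Y-Y'|$.

**Lemma 1** *We have $\Delta\le E_X|R-1|$ and $|\Delta-\operatorname{dev}_X(R)|\le(E_X|R-1|)^2$.*

*Proof of Lemma 1*: The case $E_XR=0$ is immediate. Otherwise

$$2\Delta=E_X|R/E_XR-1|\le|1-E_XR|+E_X|R-1|,$$

which gives the first bound. The second follows from the first and from $\operatorname{dev}_X(R)=\Delta\,E_XR$. □

With many states $R$ may be far from one, and we compare full conditionals instead. Let $E_i$ be expectation given $X$, $\lambda$ and all paths except $S_i$. Define

$$e_i=\min_{a\ge0}E_i(1-a\sqrt R)^2,\qquad \Xi^2=\sum_{i=1}^nE_Xe_i .$$

Thus $e_i=1-(E_i\sqrt R)^2/E_iR$ if $E_iR>0$, and $e_i=1$ otherwise. The relaxation time in sweeps is the least $\tau=\tau(X)\in[1,\infty]$ such that, for all square integrable $\varphi$,

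$$\operatorname{Var}_{\tilde\pi}\varphi\le\tau\sum_{i=0}^nE_{\tilde\pi}\operatorname{Var}_{\tilde\pi}(\varphi\mid\text{all coordinates except the }i\text{th}).$$

We set $\tau=1$ if $E_XR=0$. Finally, start both samplers from a common law bounded by $A\,\pi(\cdot|X)$, for a constant $A$. Let $\Delta_t$ be the total variation distance between the laws of their whole trajectories over $t$ sweeps.

**Lemma 2** *We have $\Delta/\sqrt\tau\le\Xi$ and $\Delta_t\le6\sqrt{At}\,\Xi$.*

These inequalities are not new. The first is a form of the transportation-information inequality of Guillin, Léonard, Wu and Yao (2009). The second is a form of the Hellinger bound of Kabanov, Liptser and Shiryaev (1986). Lin, Smith and Zhao (2026) study the same square-root accumulation of errors for Gibbs samplers under spatial mixing. Appendix A proves the versions stated here, which allow $R$ to vanish.

### 2.2.2 Latent Variable Models With A Fixed Number Of States

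Let $N_s$ be the number of observations in state $s$, and $\nu_s(\lambda)=E(N_s|\lambda)$. The following conditions are understood uniformly in $s$ and $n$.

**[H]** For some $m=m_n\ge n^\alpha$, with $\alpha>0$ fixed, $1/\nu_s(\lambda)=\mathcal O(1/m)$.

**[A1($L$)]** The functions $\log f_s(x|\cdot)$ and $\log\pi_s$ are of class $C^{2L+2}$ and $C^{2L}$ respectively, and $I(\theta)=-E_\theta D^2\log f_s(x|\theta)$ is positive definite. There are functions $K(\theta)\ge1$ and $F(x,\theta)$, with all moments finite under $\pi_s(\theta)f_s(x|\theta)$, such that for $|v|\le1/K(\theta)$:

- the point $t=\theta+I(\theta)^{-1/2}v$ lies in $\Theta_s$;
- the derivatives in $v$ of $\log f_s(x|t)$ of orders $1,\dots,2L+2$ are bounded by $F(x,\theta)$;
- the derivatives in $v$ of $\log\pi_s(t)$ of orders $1,\dots,2L$ are bounded by $K(\theta)$.

**[A2]** Draw $\theta$ from $\pi_s$ and $N$ observations from $f_s(\cdot|\theta)$. For some $c>0$, with probability $1-O(N^{-\infty})$, the estimate $\hat\theta$ exists and $|I(\theta)^{1/2}(\hat\theta-\theta)|\le N^{-c}$.

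No compactness is assumed. For $L=1$ the orders of differentiability are those of Guihenneuc-Jouyaux and Rousseau (2005). We require all moments, and correspondingly thin tails in [H] and [A2]. They require $q$ moments, and their exponent $a$ approaches one only as $q\to\infty$. On the other hand, we need no counterpart of their Kullback–Leibler condition [A4].

The Chernoff bound $P(N_s\le\nu_s/2\mid\lambda)\le e^{-\nu_s/(8T)}$ and [H] give

$$(N_s+1)^{-1}=\mathcal O(1/m),\qquad P(N_s\le\nu_s/2)=O(m^{-\infty}). \tag{2}$$

We next define the leading error of one state. The coefficient $\hat b_r$ is a function $\Psi$ of $D^a\bar l(\hat\theta)$, $2\le a\le2r+2$, and of $D^a\log\pi_s(\hat\theta)$, $1\le a\le2r$. It is a polynomial in $\hat I^{-1}$ and the other arguments, and it is invariant under affine reparametrisation. Taking derivatives in $v$ at $v=0$, put

$$\mu_a=E_\theta D^a\log f_s,\qquad \zeta_a(x)=D^a\log f_s(x|\cdot)-\mu_a,\qquad \psi_a=D^a\log\pi_s .$$

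Let $b_s(\theta)$ be the value of $\Psi$ at $((\mu_a),(\psi_a))$. Let $\chi_s(x,\theta)$ be its derivative at that point in the direction

$$\big((\zeta_a(x)+\mu_{a+1}\zeta_1(x))_a,\ (\psi_{a+1}\zeta_1(x))_a\big).$$

Under [A1($r+1$)] both have all moments, and $E_\theta\chi_s=0$. For $r=d_s=1$, with derivatives in the original coordinate,

$$b_s=\frac{\pi_s''}{2\pi_sI}+\frac{\pi_s'\mu_3}{2\pi_sI^2}+\frac{\mu_4}{8I^2}+\frac{5\mu_3^2}{24I^3}. \tag{3}$$

**Proposition 1** *Draw $\theta$ from $\pi_s$ and $x_1,\dots,x_N$ from $f_s(\cdot|\theta)$. Under [A1($r$)] and [A2], $R_s=1+\mathcal O(N^{-r})$. Under [A1($r+1$)] and [A2],*

$$R_s=1-\frac{b_s(\theta)}{N^r}-\frac1{N^{r+1}}\sum_{j=1}^N\chi_s(x_j,\theta)+\mathcal O(N^{-r-1}). \tag{4}$$

The formal expansion is classical. Appendix B establishes the remainder bound in $L^p(P)$.

Put $w_s=\nu_s(\lambda)/n$ and

$$\beta(\eta)=\sum_{s=1}^k\frac{b_s(\theta_s)}{w_s^r},\qquad \phi_i=\sum_{s=1}^k\ \sum_{j:S_{ij}=s}\frac{\chi_s(X_{ij},\theta_s)-rb_s(\theta_s)}{w_s^{r+1}}.$$

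We call the individuals identically distributed if the law of $(X_i,S_i)$ given $\eta$ depends on neither $i$ nor $n$, and the prior does not depend on $n$. In that case $Q_\eta$ denotes the law of $X_1$ given $\eta$.

**Theorem 1** *Let $k$ be fixed. Assume [H] with $m=n$, and [A2].*

*(a) Under [A1($r$)], $\Delta=\mathcal O(n^{-r})$.*

*(b) Under [A1($r+1$)],*

$$\Delta=n^{-r}\operatorname{dev}_X(\beta)+\mathcal O(n^{-r-1/2}).$$

*(c) If, in addition to [A1($r+1$)], the individuals are identically distributed, then in every $L^p(P)$, $p<\infty$,*

$$n^r\Delta\longrightarrow\tfrac12E\big[\,|\beta-E(\beta|Q_\eta)|\ \big|\ Q_\eta\big].$$

*The limit is almost surely zero if and only if $\beta$ is almost surely a function of $Q_\eta$.*

For $r=1$, part (a) gives $P(\Delta>n^{-a})=O(n^{-\infty})$ for every $a<1$. Part (b) shows that $E\Delta=O(n^{-3/2})$ exactly when the Bayes risk for estimating $\beta$ under absolute loss is $O(n^{-1/2})$. Indeed $\operatorname{dev}_X(\beta)$ lies between $\frac12\min_aE_X|\beta-a|$ and $\min_aE_X|\beta-a|$.

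*Proof of Theorem 1*: Given $(\lambda,S)$, the observations in state $s$ are distributed as in Proposition 1, with $N=N_s$. By (2), $R_s=1+\mathcal O(n^{-r})$. Hence $R=1+\mathcal O(n^{-r})$, and Lemma 1 gives (a).

For (b), by (1) and (2) we may work on the event that $N_s>\nu_s/2$ for all $s$. The Marcinkiewicz–Zygmund inequality shows that $N_s-\nu_s$ and the sum in (4) are $\mathcal O(n^{1/2})$. Therefore

$$N_s^{-r}=\nu_s^{-r}-r\nu_s^{-r-1}(N_s-\nu_s)+\mathcal O(n^{-r-1}),\qquad N_s^{-r-1}=\nu_s^{-r-1}+\mathcal O(n^{-r-3/2}).$$

Insert these in (4) and multiply over $s$. The cross terms are $\mathcal O(n^{-2r})$ and $2r\ge r+1$, so

$$R=1-n^{-r}\beta-n^{-r-1}\sum_{i=1}^n(\phi_i-E_\eta\phi_i)+\mathcal O(n^{-r-1}). \tag{5}$$

The sum is $\mathcal O(n^{1/2})$, and Lemma 1 gives (b).

For (c) we follow Doob (1949). Let $X^\infty$ be the infinite data sequence. By martingale convergence, $\operatorname{dev}_X(\beta)\to\operatorname{dev}_{X^\infty}(\beta)$ in $L^p$. The sequence $X^\infty$ determines $Q_\eta$ almost surely, and is independent of $\eta$ given $Q_\eta$. Thus $\eta$ has the same conditional law given $X^\infty$ as given $Q_\eta$. □

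To obtain the next term we need the observed model to be regular.

**[A3]** The individuals are identically distributed, and $\eta$ has a prior density on an open subset of a Euclidean space. For almost every $\eta_0$ under the prior:

- this density is continuous and positive at $\eta_0$, and $\beta$ is Lipschitz near $\eta_0$;
- the law of $(X_1,S_1)$ is differentiable in quadratic mean at $\eta_0$, with score $u_1$;
- the observed information $I_o=\operatorname{Var}_{\eta_0}\{E_{\eta_0}(u_1|X_1)\}$ is nonsingular;
- $Q_\eta\to Q_{\eta_0}$ weakly only if $\eta\to\eta_0$.

Write $\phi_i^\circ=\phi_i-E_\eta(\phi_i|X_i)$, $\gamma=E_\eta(\phi_1^\circ u_1)$ and

$$\sigma^2(\eta)=E_\eta(\phi_1^\circ)^2+\gamma^TI_o^{-1}\gamma .$$

The first term reflects the uncertainty about $S$ when $\eta$ is known, and the second the uncertainty about $\eta$.

**Theorem 2** *Let $k$ be fixed. Assume [H] with $m=n$, [A1($r+1$)], [A2] and [A3]. Then*

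$$n^{r+1/2}\Delta\longrightarrow\frac{\sigma(\eta)}{\sqrt{2\pi}}\qquad\text{in }P\text{-probability}.$$

*The limit is positive unless $\phi_1$ is $P_\eta$-almost surely a function of $X_1$. If $P$ and $R$ are invariant under a finite group of relabellings of the states, it suffices that [A3] hold with $\eta$ restricted to a fundamental domain.*

Here a fundamental domain is an open set whose images under the group are disjoint and together have prior probability one. The proof is in Appendix C. It shows that the posterior law of $n^{r+1/2}R$, once centred, tends to $\mathcal N(0,\sigma^2)$.

The choice of truncation does not matter in Theorems 1 and 2. One may replace $\bigcap_sB_s$ by any set of probability $1-O(n^{-\infty})$ on which the untruncated ratio lies in $[0,C]$, since $R$ then changes by $\mathcal O(n^{-\infty})$. For $r=1$ this covers the set $\{|g/\hat g-1|\le n^{-a}\}$, $0<a<1$, from Section 2.1 of Guihenneuc-Jouyaux and Rousseau (2005).

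### 2.2.3 Latent Variable Models With A Growing Number Of States

We now let $k$ depend on $n$. Equally occupied states correspond to $m=n/k$ in [H].

We also consider a rescaled algorithm. Let $\rho_s(N)$ be the larger of $1/2$ and the mean of $R_s$ in Proposition 1. This mean is the integral of $\tilde g_s$ over samples of size $N$, so it does not depend on the data. Let $\Delta^*$ be the error when each $\tilde g_s$ is replaced by $\tilde g_s/\rho_s(N_s)$.

**Theorem 3** *Assume [H] and [A2], and put $\delta=k^{1/2}m^{-r-1/2}$.*

*(a) Under [A1($r+1$)], $\Xi=\mathcal O(\delta)$. Consequently*

$$\Delta/\sqrt\tau=\mathcal O(\delta),\qquad \sup_{t\ge1}\Delta_t/\sqrt{At}=\mathcal O(\delta).$$

*(b) Under [A1($r$)], $E\Delta^*\le Ck^{1/2}m^{-r}$.*

For $r=1$ and $m=n/k$, the two rates are $k^2/n^{3/2}$ and $k^{3/2}/n$. In particular, for fixed $k$ the two warm-started samplers cannot be distinguished during $o(n^3)$ sweeps, whether or not the model is identified.

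*Proof of Theorem 3*: Let $R_s^{(i)}$ be the ratio for state $s$ computed without individual $i$. It does not depend on $S_i$, and it equals $R_s$ unless $i$ visits $s$.

Condition on $(\lambda,S)$ and suppose that $N_s>2T$. Apply (4) to the full and the reduced sample, which share the same $\theta_s$, and subtract. The sample sizes differ by at most $T$, and the two sums differ by at most $T$ terms. Hence

$$E\big(|R_s-R_s^{(i)}|^p\mid\lambda,S\big)^{1/p}\le C_p(N_s+1)^{-r-1}. \tag{6}$$

For $N_s\le2T$ the same bound follows from (1).

Let $G_i$ be the event that $R_s^{(i)}\ge1/2$ for all $s$. Proposition 1 and (2) give $P(G_i^c)=k\,O(m^{-\infty})$. On $G_i$ take $a=(\prod_sR_s^{(i)})^{-1/2}$ in the definition of $e_i$. At most $T$ of the factors $R_s/R_s^{(i)}$ differ from one, and all are bounded by (1). Since $(1-\sqrt x)^2\le(1-x)^2$, we obtain

$$\Xi^2\le E_X\Big\{\sum_i\mathbb I_{G_i^c}+C\sum_s\sum_i(R_s-R_s^{(i)})^2\Big\}.$$

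Condition [H] and $\sum_s\nu_s\le nT$ imply $k\le Cn\le Cm^{1/\alpha}$, so the first sum is $\mathcal O(m^{-\infty})$. At most $N_s$ individuals visit $s$. By (6), the double sum therefore has conditional $L^p$ norm at most $C_p\sum_s(N_s+1)^{-2r-1}$. This is $\mathcal O(km^{-2r-1})$ by (2). Jensen's inequality and Lemma 2 give (a).

For (b), put $R^*=\prod_sR_s/\rho_s(N_s)$ and $V=\sum_s(N_s+1)^{-2r}$. Given $(\lambda,S)$, the factors of $R^*$ are independent and nonnegative, with means at most one.

If $V$ is below a small constant, every $N_s$ is large and these means equal one. Proposition 1 then bounds the conditional variance of $R^*$ by $e^{CV}-1\le C'V$. Otherwise $E(|R^*-1|\mid\lambda,S)\le2\le C\sqrt V$. Lemma 1 and (2) now give $E\Delta^*\le C\sqrt{EV}\le Ck^{1/2}m^{-r}$. □

# 3 EXAMPLES

Throughout this section $r=1$.

## 3.1 The HIV Model

In case 1 of the simulations of Guihenneuc-Jouyaux and Rousseau (2005), the emissions are normal with known means $a_s$. The variances $\theta_s$ have independent inverse gamma priors. Each hidden state has a fixed positive initial probability, so [H] holds with $m=n$.

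The local coordinate is $t=\theta(1+\sqrt2v)$. Condition [A1($L$)] holds for every $L$ and all hyperparameters, with

$$K=C(1+1/\theta),\qquad F=C\{1+(x-a_s)^2/\theta\}.$$

Condition [A2] holds because $N\hat\theta/\theta$ is $\chi^2_N$. Theorems 1(a), 1(b) and 3 therefore apply. We do not verify [A3] for this model.

## 3.2 Two Normal Components

Let $T=1$ and let the two states have probability $1/2$ each. The emissions are $\mathcal N(\theta_s,1)$ and the priors are $\theta_s\sim\mathcal N(a_s,1)$. Conditions [H], [A1($L$)] and [A2] hold, and

$$b_s=\tfrac12\{(\theta_s-a_s)^2-1\},\qquad \chi_s=(\theta_s-a_s)(x-\theta_s),\qquad \beta=\sum_s(\theta_s-a_s)^2-2 .$$

The law $Q_\eta$ determines $(\theta_1,\theta_2)$ up to order. Put $y=(a_1-a_2)(\theta_1-\theta_2)$. Exchanging $\theta_1$ and $\theta_2$ increases $\beta$ by $2y$ and multiplies the prior density by $e^{-y}$. Theorem 1(c) gives

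$$n\Delta\longrightarrow\frac{|y|}{1+\cosh y}. \tag{7}$$

If $a_1\ne a_2$, the error thus has exact order $n^{-1}$. An $n^{-3/2}$ bound is therefore false in general.

If $a_1=a_2$, the model is invariant under relabelling and [A3] holds on $\{\theta_1<\theta_2\}$. The information is nonsingular because the functions $(x-\theta_s)e^{-(x-\theta_s)^2/2}$, $s=1,2$, are linearly independent. The values of $\phi_1$ in the two states differ by $4(\theta_1-\theta_2)X_1$ plus a constant. Hence $\sigma>0$, and the error has exact order $n^{-3/2}$ in probability.

## 3.3 Many States

We consider two models, each with $n=km$ and no parameter $\lambda$.

*Model I.* Let $f$ be the standard logistic density. State $s\le k$ has emission density $f(x-\theta_s)$ and prior $\pi_s=f$. A background state has the known density $f$. There are $k$ groups of $m$ individuals. In group $s$ the first $T-1$ visits are in state $s$. The last visit is in state $s$ or in the background state, with probability $1/2$ each.

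*Model II.* For even $k$, take $k/2$ independent copies of the model of Section 3.2, with fixed $a_1\ne a_2$ and $2m$ individuals in each copy.

**Theorem 4** *Let $m\ge n^\alpha$ for a fixed $\alpha>0$, and let $m$ be large enough.*

*(a) In Model I, with $T$ a sufficiently large absolute constant,*

$$P(\tau>2)\le Cke^{-cm},\qquad E\Delta\asymp\min(1,k^2/n^{3/2}),\qquad ER\le e^{-ck^2/n}.$$

*(b) In Model II, $E\Delta^*\asymp\min(1,k^{3/2}/n)$ and $E\Delta\ge c\min(1,k^{3/2}/n)$.*

The proof is in Appendix D. In Model I with $n^{1/2}\ll k\ll n^{3/4}$, the ratio of the Laplace approximation to the true integral tends to zero in probability, and yet $\Delta\to0$. Model II shows that Theorem 3(b) is sharp, and that $\tau$ cannot be removed from Theorem 3(a).

# 4 CONCLUSIONS

Under our assumptions, both questions left by Guihenneuc-Jouyaux and Rousseau (2005) have precise answers. Each added term of the Laplace expansion improves the bound on $\Delta$ by a factor $n^{-1}$. A further factor $n^{-1/2}$ is gained in regular identified models. It is lost when $\beta$ is not identified, and a prior which distinguishes otherwise exchangeable labels can be enough to cause this.

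All our probabilities are computed under the Bayesian model, so misspecification is not covered. Nor are dependent priors on the $\theta_s$. For growing $k$, the bound on the target of the unmodified algorithm involves $\tau$, which must be controlled model by model. The bounds on trajectories and on the rescaled algorithm do not involve it.

# APPENDIX A: PROOF OF LEMMA 2

Fix $X$. If $E_XR=0$ then $\Xi\ge1$ and there is nothing to prove. Otherwise rescale $R$ so that $E_XR=1$.

Let $p_0=P(R=0|X)$ and $\varphi=R^{-1/2}$ on $\{R>0\}$. Then

$$\operatorname{Var}_{\tilde\pi}\varphi=1-p_0-(E_X\sqrt R)^2 .$$

In the definition of $\tau$, the term $i=0$ vanishes, and the term $i\ge1$ equals $E_Xe_i-p_0$. Since $\tau n\ge1$, we get $1-(E_X\sqrt R)^2\le\tau\Xi^2$ whenever $\tau<\infty$. By the Cauchy–Schwarz inequality, $\Delta^2\le1-(E_X\sqrt R)^2$. This proves the first bound.

For the second, run the exact chain and record the indices chosen. If step $j$ updates $S_i$, let $\Lambda_j=R/E_iR$ at the new state, with $0/0=0$, and let $e_{(j)}=e_i$. If it updates $\lambda$, let $\Lambda_j=1$ and $e_{(j)}=0$. The law of the approximate trajectory dominates $\prod_j\Lambda_j$ times the law of the exact one. With $y_j=\sqrt{\Lambda_j}-1$, it follows that

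$$\Delta_t\le E\Big(1-\prod_j\Lambda_j\Big)_+\le2E\Big(1-\prod_j(1+y_j)\Big)_+\le2E\Big|\sum_jy_j\Big|+8E\sum_jy_j^2 .$$

The last step is trivial if some $y_j<-1/2$. Otherwise it follows from $\log(1+y)\ge y-y^2$.

Given the past and the current index, $y_j$ has mean in $[-e_{(j)},0]$, variance at most $e_{(j)}$ and second moment at most $2e_{(j)}$. Put $V=E\sum_je_{(j)}$. Orthogonality of martingale differences gives

$$\Delta_t\le\min(1,2\sqrt V+18V)\le6\sqrt V.$$

The law of the exact chain stays below $A\,\pi(\cdot|X)$, so $V\le At\,\Xi^2$. □

# APPENDIX B: PROOF OF PROPOSITION 1

Let $L=r$ or $L=r+1$, and drop the index $s$. By (1) we may assume that $N$ is large. Given $\theta$, we use the coordinate $v$ of [A1], which leaves $R$, $B$ and the $\hat b_a$ unchanged. In this coordinate $\mu_2=-\mathrm{Id}$. Also $\mu_1=0$, because the expected log-likelihood ratio is maximal at $v=0$.

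The sample means $\bar\zeta_a$ are $\mathcal O(N^{-1/2})$, by the Marcinkiewicz–Zygmund inequality applied given $\theta$. Moreover

$$M:=K(\theta)+E_\theta F+N^{-1}\sum_jF(x_j,\theta)=\mathcal O(1).$$

Fix $0<\kappa<\min(c,1/5)$. Let $\mathcal E$ be the event that the estimate $\hat v$ exists, $|\hat v|\le N^{-c}$, $M\le N^\kappa$ and $|\bar\zeta_2|\le1/4$. Then $P(\mathcal E^c)=O(N^{-\infty})$. All terms in the proposition have bounded moments, so $\mathcal E^c$ contributes $\mathcal O(N^{-\infty})$. The expansions below are made on $\mathcal E$.

*The estimate.* Between $0$ and $\hat v$ we have $|D^2\bar l+\mathrm{Id}|\le1/4+N^{\kappa-c}\le1/2$. The score equation gives first $|\hat v|\le2|\bar\zeta_1|$, and then

$$\hat v=\bar\zeta_1+\bar\zeta_2\hat v+O(M|\hat v|^2)=\bar\zeta_1+\mathcal O(N^{-1}). \tag{8}$$

*The tail of the integral.* Let $U=\{t:|\hat I^{1/2}(t-\hat\theta)|\le N^{-2/5}\}$, taken to be empty if $\hat\theta$ does not exist or $\hat I$ is not positive definite. This set depends only on the sample. Let $\omega$ be the posterior mass of its complement. Given the sample, $\theta$ is a draw from the posterior. Hence

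$$E\omega=P(\theta\notin U)\le P(\mathcal E^c)+P(3|\bar\zeta_1|>N^{-2/5})=O(N^{-\infty}).$$

As $0\le\omega\le1$, we have $\omega=\mathcal O(N^{-\infty})$. On $\mathcal E$ the set $U$ lies in $\{|v|\le1/K\}$, and a change of variable gives

$$(1-\omega)\,g/\hat g=E_\xi\big[e^{H(N^{-1/2},\xi)};\ |\xi|\le N^{1/10}\big].$$

*The central part.* With $y=\hat I^{-1/2}\xi$,

$$H(\epsilon,\xi)=\int_0^1(1-z)\{D^2\bar l(\hat v+z\epsilon y)-D^2\bar l(\hat v)\}[y,y]\,dz+\log\frac{\pi(\hat v+\epsilon y)}{\pi(\hat v)} .$$

Thus $H(0,\xi)=0$. For $0\le\epsilon\le N^{-1/2}$, $|\xi|\le N^{1/10}$ and $1\le a\le2L$,

$$|\partial_\epsilon^aH|\le CM(1+|\xi|)^{a+2}.$$

At $\epsilon=0$ this bound holds for all $\xi$. In the stated range it follows that $|H|\le CN^{\kappa-1/5}\le C$, and that $|\partial_\epsilon^{2L}e^H|\le CM^{2L}(1+|\xi|)^{6L}$.

Expand $e^H$ in $\epsilon$ to order $2L-1$. Since $H(-\epsilon,-\xi)=H(\epsilon,\xi)$, the odd coefficients are odd in $\xi$ and integrate to zero. Extending the integrals of the even coefficients to all $\xi$ costs $M^{2L}O(N^{-\infty})$. Therefore

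$$(1-\omega)\,g/\hat g=\Gamma_L+O(M^{2L}N^{-L}),\qquad|\hat b_a|\le CM^{2a}.$$

On $\mathcal E$, both $\Gamma_r$ and the right side of the first relation tend to one uniformly. On $|\xi|\le1$ the log posterior falls by at most $1/2+CMN^{-1/2}\le1$. So $\mathcal E\subset B$, and

$$R=\frac{(1-\omega)\Gamma_r}{\Gamma_L+O(M^{2L}N^{-L})}.$$

For $L=r$ this is $1+\mathcal O(N^{-r})$. For $L=r+1$ it is $1-\hat b_rN^{-r}+\mathcal O(N^{-r-1})$.

*The coefficient.* Let $L=r+1$. Taylor's formula and (8) give, for the arguments of $\Psi$,

$$D^a\bar l(\hat v)=\mu_a+\bar\zeta_a+\mu_{a+1}\bar\zeta_1+\mathcal O(N^{-1}),\qquad D^a\log\pi(\hat v)=\psi_a+\psi_{a+1}\bar\zeta_1+\mathcal O(N^{-1}).$$

Since $|\hat I-\mathrm{Id}|\le1/2$, the first two derivatives of $\Psi$ are bounded by a polynomial in $M$ on the segment joining these arguments to $((\mu_a),(\psi_a))$. Hence

$$\hat b_r=b(\theta)+N^{-1}\sum_j\chi(x_j,\theta)+\mathcal O(N^{-1}),$$

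which proves (4). □

# APPENDIX C: PROOF OF THEOREM 2

Write $\eta_0$ for the value which generates the data, and let $W_n=n^{r+1/2}(1-R)$. By Lemma 1,

$$n^{r+1/2}\Delta=\operatorname{dev}_X(W_n)+\mathcal O(n^{-1/2}).$$

After multiplication by $n^{r+1/2}$, the remainder in (5) has summable fourth moments. It therefore tends to zero in $P_{\eta_0}$-probability for almost every $\eta_0$. Fix such an $\eta_0$ at which [A3] holds and $\phi_1$ is square integrable. Define the function of the data

$$a_n=\sqrt n\,\beta(\eta_0)+n^{-1/2}\sum_i\{E_{\eta_0}(\phi_i|X_i)-E_{\eta_0}\phi_i\}.$$

Then, under $P_{\eta_0}$,

$$W_n-a_n=n^{-1/2}\sum_i\phi_i^\circ+o_P(1). \tag{9}$$

*The law of $W_n$ given $X$ and $\eta$.* Let $\Pi_z$ be the law of $S$ given $X$ under $\eta=\eta_0+z/\sqrt n$. Differentiability in quadratic mean passes to the observed model, with score $E(u_1|X_1)$ (Le Cam and Yang (1988)). Both models are thus locally asymptotically normal. Subtract their log-likelihood expansions and put $u_i^\circ=u_i-E(u_i|X_i)$. This gives

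$$\log\frac{d\Pi_z}{d\Pi_0}=n^{-1/2}\sum_iz^Tu_i^\circ-\tfrac12E(z^Tu_1^\circ)^2+o_P(1). \tag{10}$$

Under $\Pi_0$ the pairs $(\phi_i^\circ,u_i^\circ)$ are independent and centred. By the strong law, for almost every data sequence their averaged covariance matrices converge and Lindeberg's condition holds.

Every subsequence has a further subsequence along which, for almost every data sequence, the remainders in (9) and (10) tend to zero in $\Pi_0$-probability. Along it, Le Cam's third lemma shows that $W_n-a_n$ tends under $\Pi_z$ to $\mathcal N(\gamma^Tz,E(\phi_1^\circ)^2)$. Consequently, for every $z$ and every real $y$,

$$E_{\Pi_z}e^{\mathrm iy(W_n-a_n)}\longrightarrow\exp\{\mathrm iy\gamma^Tz-\tfrac12y^2E(\phi_1^\circ)^2\}\quad\text{in probability}. \tag{11}$$

*Averaging over $\eta$.* By [A3], for each $\epsilon>0$ the laws $Q_\eta$ with $|\eta-\eta_0|\ge\epsilon$ avoid a weak neighbourhood of $Q_{\eta_0}$. Finitely many empirical means of bounded functions then provide uniformly consistent tests. Theorem 10.1 and Lemma 10.3 of van der Vaart (1998) apply and give two facts.

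- The posterior of $z=\sqrt n(\eta-\eta_0)$ is within $o_P(1)$ in total variation of $\mathcal N(z_n,I_o^{-1})$, for statistics $z_n=O_P(1)$.
- For every $M_n\to\infty$ there are tests of vanishing level whose type II error at $\eta$, for large $n$ and $|z|\ge M_n$, is at most $\exp\{-cn\min(1,|\eta-\eta_0|^2)\}$.

The posterior of $S$ is the posterior mixture of the $\Pi_z$. The normal densities above are uniformly bounded and their centres are tight. So (11), Fubini's theorem and dominated convergence on bounded sets of $z$ yield

$$E_Xe^{\mathrm iyV_n}\to e^{-y^2\sigma^2(\eta_0)/2}\quad\text{in probability},\qquad V_n=W_n-a_n-\gamma^Tz_n. \tag{12}$$

*Second moments.* Let $q=\dim\eta$. By local asymptotic normality on $|z|\le1$, the prior mean of the likelihood ratio against $\eta_0$, multiplied by $n^{q/2}$, is bounded away from zero in probability.

Consider the same prior integral with the extra factor $n\{\beta(\eta)-\beta(\eta_0)\}^2\mathbb I_{|z|\ge M_n}$. Multiply it by $n^{q/2}$ and by one minus the test. Since $\beta$ is Lipschitz near $\eta_0$ and square integrable, the result has $P_{\eta_0}$-mean at most

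$$C\int_{|z|\ge M_n}|z|^2e^{-c|z|^2}dz+Cn^{1+q/2}e^{-c'n}\longrightarrow0 .$$

Hence $nE_X\{\beta(\eta)-\beta(\eta_0)\}^2\le CM_n^2+o_P(1)$. As $M_n\to\infty$ is arbitrary, this quantity is $O_P(1)$.

This bound and (12) hold for almost every $\eta_0$, and so under the joint law of $(\eta_0,X)$. Now write

$$V_n=\{W_n-\sqrt n\beta(\eta)\}+\sqrt n\{\beta(\eta)-\beta(\eta_0)\}+\{\sqrt n\beta(\eta_0)-a_n-\gamma^Tz_n\}.$$

By (5), the posterior second moment of the first term has bounded mean. The last term is $O_P(1)$ by the central limit theorem. Thus $E_XV_n^2=O_P(1)$, which supplies the uniform integrability needed to pass from (12) to first moments. We conclude that

$$\operatorname{dev}_X(W_n)=\operatorname{dev}_X(V_n)\to\tfrac12E|\mathcal N(0,\sigma^2)|=\sigma/\sqrt{2\pi}.$$

In the invariant case, condition on $\eta$ lying in the fundamental domain. This changes neither the law of $(X,R)$ nor $\Delta$, and it preserves the bounds $\mathcal O$. The argument above applies on that domain and on each of its images. □

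# APPENDIX D: PROOF OF THEOREM 4

Both models satisfy [H], [A1($L$)] for all $L$, and [A2]. In Model I this follows from $(\log f)'(x)=-\tanh(x/2)$ and $(\log f)''=-2f$. All derivatives of $\log f$ are bounded, and Hoeffding's inequality applied to the monotone score gives [A2].

*The relaxation time in Model I.* Consider one group, with parameter $\theta$. Let $l_0$ be the log-likelihood of its $M=(T-1)m$ observations of known state. By Hoeffding's inequality there is an absolute constant $c_0>0$ such that, with probability at least $1-3e^{-cm}$,

$$l_0'(\theta-1)\ge c_0M,\qquad l_0'(\theta+1)\le-c_0M,\qquad -l_0''\ge c_0M\ \text{ on }[\theta-1,\theta+1].$$

For the last bound we use $-l_0''(t)\ge2\sum_x\min_{|y|\le1}f(x-\theta-y)$, the sum running over these $M$ observations.

Let $\ell_i(t)=\log f(X_{iT}-t)$. For $z\in[0,1]^m$ put $l_z=l_0+\sum_iz_i\ell_i$, so that allocations are the vertices of the cube. Suppose that $c_0(T-1)>1$. Since $|\ell_i'|\le1$ and $\ell_i''<0$, the maximiser $\hat\theta$ of $l_z$ lies in $(\theta-1,\theta+1)$ and $J\ge c_0M$.

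The first four derivatives of $l_z$ are $O(M)$. Thus on $|t-\hat\theta|\le J^{-1/2}$ the log posterior falls by at most $1/2+O(M^{-1/2})$, and no allocation is truncated. Implicit differentiation in $z$ gives, with absolute constants,

$$\partial_i\hat\theta=\ell_i'/J=O(M^{-1}),\qquad\partial_iJ=-\ell_i''-l_z'''\,\partial_i\hat\theta=O(1),$$

$$\partial_i\partial_{j}\hat\theta=O(M^{-2}),\qquad\partial_i\partial_{j}J=O(M^{-1}),\qquad\partial_i\partial_{j}\{l_z(\hat\theta)\}=\ell_i'\ell_{j}'/J .$$

Hence $|\partial_i\partial_{j}\log\hat g_s|\le C/M$. The background factor is log-linear in $z$. Changing $z_j$ therefore changes the conditional probability of $z_i=1$ by at most $C/M$. The sum of these changes over $i\ne j$ is at most $C/(T-1)$, which is at most $1/2$ for large $T$.

Suppose that these bounds hold in all $k$ groups. Different groups do not interact. By path coupling, one update of a uniformly chosen individual contracts the Hamming distance in mean by the factor $1-1/(2n)$. Such a contraction factor bounds every nontrivial eigenvalue (Levin and Peres (2017), Theorem 13.1). The spectral gap is thus at least $1/(2n)$, that is, $\tau\le2$.

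Theorem 3(a) now gives $E\Delta\le C\delta+Cke^{-cm}\le C'\delta$, where $\delta=k^2/n^{3/2}$. The upper bound in (b) is Theorem 3(b).

*The integral in Model I.* Here $I=1/3$, $\mu_3=0$ and $\mu_4=2\int(f')^2>0$. By (3),

$$b_s=\tfrac32f''/f+\tfrac98\mu_4 ,$$

whose prior mean is $\frac98\mu_4>0$. Since $(T-1)m\le N_s\le Tm$, (4) gives $E(R_s|S)\le1-c/m$ for large $m$. By independence, $ER\le e^{-ck/m}=e^{-ck^2/n}$.

*The lower bounds.* In both models $\pi(\cdot|X)$ and $\tilde\pi(\cdot|X)$ are products over groups or copies. The errors $\Delta^{(j)}$ of the factors are independent and identically distributed. Theorem 1 of Kontorovich (2024), on product measures over finite sets, states that

$$\Delta\ge0.17\,\min\Big\{1,\Big(\sum_j(\Delta^{(j)})^2\Big)^{1/2}\Big\}.$$

This also holds if some factor is undefined, since then $\Delta=1$. Suppose that $P(\Delta^{(j)}\ge\epsilon)\ge1/2$. Then with probability at least $1/2$, at least half of the factors have error at least $\epsilon$. Hence

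$$E\Delta\ge c\min(1,\epsilon\sqrt k). \tag{13}$$

A single group of Model I satisfies [A3], because its first visit identifies $\theta$ and carries positive information. Changing the state of the last visit changes $\phi_1$ by a nonzero multiple of $\chi_s(X_{1T},\theta)-b_s(\theta)$, and both states have positive conditional probability.

Under $f(\cdot-\theta)$ this function has mean $-b_s(\theta)$. That mean is nonzero for almost every $\theta$, since $b_s$ is analytic and not identically zero. So $\sigma>0$ almost surely. By Theorem 2 we may take $\epsilon=cm^{-3/2}$ in (13), which completes (a).

In Model II, (7) allows $\epsilon=c/m$, which gives the bound on $E\Delta$. Moreover $Eb_s=0$, so $\rho_s(N)=1+O(N^{-2})$. The rescaled ratios therefore satisfy (1) and (4) with the same $b_s$ and $\chi_s$. Hence (7) and (13) hold for $\Delta^*$ as well. □

# REFERENCES

Bilodeau, B., Tang, Y. & Stringer, A. (2022). On the tightness of the Laplace approximation for statistical inference. arXiv:2210.09442.

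DiMatteo, I., Genovese, C.R. & Kass, R.E. (2001). Bayesian curve-fitting with free-knot splines. *Biometrika*, **88**, 1055-1071.

Doob, J.L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23-27. CNRS, Paris.

Guihenneuc-Jouyaux, C. & Rousseau, J. (2005). Laplace expansions in Markov chain Monte Carlo algorithms. *J. Comput. Graph. Statist.*, **14**, 75-94.

Guillin, A., Léonard, C., Wu, L. & Yao, N. (2009). Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, **144**, 669-695.

Kabanov, Yu.M., Liptser, R.Sh. & Shiryaev, A.N. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields*, **71**, 19-35.

Katsevich, A. (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Katsevich, A. & Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

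Kontorovich, A. (2024). On the tensorization of the variational distance. arXiv:2409.10368.

Le Cam, L. & Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.*, **16**, 483-520.

Levin, D.A. & Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, Providence.

Lin, N., Smith, A. & Zhao, Y.Q. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.

Liu, J.S., Wong, W.H. & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, **81**, 27-40.

Ogden, H. (2017). On asymptotic validity of naive inference with an approximate likelihood. *Biometrika*, **104**, 153-164.

Tang, Y. & Reid, N. (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

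Tierney, L. & Kadane, J.B. (1986). Accurate approximations for posterior moments and marginal densities. *J. Amer. Statist. Assoc.*, **81**, 82-86.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.
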